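\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\journal{}

\begin{document}

\begin{frontmatter}

\title{An elementary convergence proof for preconditioned geometric iterative methods for cubic B-spline curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Qiu and Zhang applied a bidiagonal preconditioner to the progressive iterative approximation (PIA) and its variants for cubic B-spline interpolation at the knots. Their convergence analysis uses total positivity and regular splittings. We replace both by one inequality: weighted by the products of adjacent knot spacings, the collocation matrix is strictly diagonally dominant. For arbitrary strictly increasing parameters, the preconditioned PIA, Jacobi--PIA and GS--PIA are then contractions in one explicit norm. A further argument shows that the preconditioned weighted PIA converges for $0<\omega<2$ and that the proposed weight is optimal. The preconditioned SOR--PIA converges for $0<\omega<2/(1+\rho_J)$, where $\rho_J$ is the preconditioned Jacobi spectral radius. A seven-point example shows that it can diverge with the factor that was claimed to be optimal.
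\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
A geometric iterative method (GIM) interpolates data by repeatedly moving the control points of a curve according to the current errors. The basic example is the progressive iterative approximation (PIA). It goes back to \cite{Qi1975} for uniform cubic B-splines, and was carried over to non-uniform knots in \cite{Lin2004} and to normalized totally positive bases in \cite{Lin2005}. Its weighted, Jacobi, Gauss--Seidel and SOR variants were designed to converge faster; see \cite{Lu2010,Lin2018,WGS} and the references in \cite{LQZ}.

Liu, Qiu and Zhang \cite{LQZ} multiply the collocation matrix $B$ by a bidiagonal matrix $Q$, of the type introduced by Gunawardena, Jain and Snyder \cite{GJS}. Their main result is the convergence of the resulting preconditioned GIMs. They start from the total positivity of $B$, use the sign patterns of $B^{-1}$ and $Q^{-1}$ to show that the comparison matrix of $QB$ is an M-matrix, and apply the theorem on regular splittings. The sign pattern stated for $Q^{-1}$ is incorrect (Remark \ref{rem:sign}), but that step can be replaced by a known lemma on preconditioned M-matrices \cite[Lemma 2.10]{Song}. The argument so repaired is the simplest earlier one that we know. It still needs the total positivity and nonsingularity of B-spline collocation matrices, the sign pattern of their inverses, and M-matrix theory.

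Our proof needs none of these. If $h_i$ are the knot spacings, the B-spline recurrence shows in one line that $B$ is strictly diagonally dominant with the interior weights $h_{i-1}h_i$. A second line transfers this to $QB$, and the triangle inequality gives convergence. Weighted diagonal dominance is a classical convergence criterion \cite{Varga1976}, and it appears in the study of PIA in \cite{Chen2012}. The transfer to $QB$ is an explicit instance of the lemma in \cite{Song}. The simplification comes from writing the weights down, instead of deducing their existence from total positivity.

For all strictly increasing parameters, we obtain the following.
\begin{itemize}
\item The M-matrix property and the convergence of the preconditioned PIA, Jacobi--PIA and GS--PIA \cite[Theorems 1(i),(ii),(iv), 2, 4 and 5]{LQZ} hold as stated. They are our Theorems \ref{thm:dom} and \ref{thm:main}.
\item The optimal weight of the preconditioned weighted PIA \cite[Theorem 3]{LQZ} is also as stated. The argument in \cite{LQZ} treats the eigenvalues of $QB$ as positive real numbers without justification. Theorem \ref{thm:w} is proved without that assumption.
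\item The assertion on the preconditioned SOR--PIA \cite[Theorem 6]{LQZ} is false in general (Example \ref{eg:sor}). Theorem \ref{thm:sor} gives a range of relaxation factors for which the method does converge.
\end{itemize}

Section \ref{sec2} recalls the PIA and its variants. Section \ref{sec3} describes the preconditioned methods and proves the theorems. Section \ref{sec4} contains a numerical check and the counterexample, and Section \ref{sec5} concludes.

\section{Related work}\label{sec2}
\subsection{PIA and the collocation matrix}
Let $n\ge3$, and let the points $\boldsymbol{p}_1,\ldots,\boldsymbol{p}_n$ have parameters $t_1<\cdots<t_n$. Put $t_{-2}=t_{-1}=t_0=t_1$ and $t_{n+1}=t_{n+2}=t_{n+3}=t_n$, and let $N_j^k$ be the B-spline of degree $k$ with knots $t_j,\ldots,t_{j+k+1}$. A GIM produces curves
\[
\boldsymbol{C}^{(k)}(t)=\sum_{i=0}^{n+1}\boldsymbol{p}_i^{(k)}N_{i-2}^3(t),\qquad
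\boldsymbol{p}_0^{(k)}=\boldsymbol{p}_1,\quad \boldsymbol{p}_{n+1}^{(k)}=\boldsymbol{p}_n .
\]
Write $\boldsymbol{p}=[\boldsymbol{p}_1,\ldots,\boldsymbol{p}_n]^T$ and $\boldsymbol{p}^{(k)}=[\boldsymbol{p}_1^{(k)},\ldots,\boldsymbol{p}_n^{(k)}]^T$, with $\boldsymbol{p}^{(0)}=\boldsymbol{p}$. The control points of the interpolant solve $B\boldsymbol{x}=\boldsymbol{p}$, where
\[
B=\begin{bmatrix}
1&0\\ a_2&b_2&c_2\\ &\ddots&\ddots&\ddots\\ &&a_{n-1}&b_{n-1}&c_{n-1}\\ &&&0&1
\end{bmatrix},\qquad
a_i=N_{i-3}^3(t_i),\quad b_i=N_{i-2}^3(t_i),\quad c_i=N_{i-1}^3(t_i).
\]
For $i\in\{1,n\}$ we set $a_i=c_i=0$ and $b_i=1$. Below, vector components with an index outside $1,\ldots,n$ occur only with coefficient zero, and such terms are omitted.

Let $h_i=t_{i+1}-t_i$, so that $h_0=h_n=0$ and $h_1,\ldots,h_{n-1}>0$. For $2\le i\le n-1$, the nonzero quadratic B-splines at $t_i$ are $N^2_{i-2}(t_i)=h_i/(h_{i-1}+h_i)$ and $N^2_{i-1}(t_i)=h_{i-1}/(h_{i-1}+h_i)$. The defining recurrence \cite{deBoor}
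\[
N_j^3(t)=\frac{t-t_j}{t_{j+3}-t_j}N_j^2(t)+\frac{t_{j+4}-t}{t_{j+4}-t_{j+1}}N_{j+1}^2(t)
\]
therefore gives
\begin{gather}
a_i=\frac{h_i^2}{(h_{i-1}+h_i)(h_{i-2}+h_{i-1}+h_i)},\qquad
c_i=\frac{h_{i-1}^2}{(h_{i-1}+h_i)(h_{i-1}+h_i+h_{i+1})},\label{eq:ac}\\
b_i=\frac{h_{i-2}+h_{i-1}}{h_i}\,a_i+\frac{h_i+h_{i+1}}{h_{i-1}}\,c_i.\label{eq:b}
\end{gather}
These three numbers are positive and have sum $1$.

\subsection{Variants of PIA}
For a square matrix $A$, write $A=D_A-L_A-U_A$ with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular. The PIA and its variants have the form
\[
\boldsymbol{p}^{(k+1)}=\boldsymbol{p}^{(k)}+M^{-1}\big(\boldsymbol{p}-B\boldsymbol{p}^{(k)}\big).
\]
The choices $M=I$, $\omega^{-1}I$, $D_B$, $D_B-L_B$ and $\omega^{-1}D_B-L_B$ give the PIA, the weighted PIA (WPIA), the Jacobi--PIA, the GS--PIA and the SOR--PIA, in this order.

\section{Preconditioned geometric iterative methods}\label{sec3}
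\subsection{The preconditioner}
The preconditioner of \cite{LQZ} is $Q=I+S$, where $S_{i,i+1}=-c_i$ and the other entries of $S$ vanish. From now on $A=QB$ and $d_i=A_{ii}$. Rows $1$ and $n$ of $A$ are those of $I$. For $2\le i\le n-1$, row $i$ of $A$ is row $i$ of $B$ minus $c_i$ times row $i+1$ of $B$. Its only possible nonzero entries are
\begin{equation}\label{eq:A}
A_{i,i-1}=a_i,\qquad d_i=b_i-c_ia_{i+1},\qquad A_{i,i+1}=c_i(1-b_{i+1}),\qquad A_{i,i+2}=-c_ic_{i+1},
\end{equation}
the last being absent for $i=n-1$.

\subsection{Preconditioned iterations}
The preconditioned GIMs are
\begin{equation}\label{eq:it}
\boldsymbol{p}^{(k+1)}=\boldsymbol{p}^{(k)}+M^{-1}Q\big(\boldsymbol{p}-B\boldsymbol{p}^{(k)}\big),
\end{equation}
where $M$ is built from step lengths $\tau_i$ in one of two ways:
\begin{enumerate}
\item[(a)] $M=\operatorname{diag}(1/\tau_i)$, with $\tau_i=1$ (PIA), $\tau_i=\omega$ (WPIA) or $\tau_i=1/d_i$ (Jacobi--PIA);
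\item[(b)] $M=\operatorname{diag}(1/\tau_i)-L_A$, with $\tau_i=1/d_i$ (GS--PIA) or $\tau_i=\omega/d_i$ (SOR--PIA).
\end{enumerate}
Theorem \ref{thm:dom} will show that $d_i>0$. A method is \emph{convergent} if $\rho(I-M^{-1}A)<1$, where $\rho$ is the spectral radius. In that case $A$ and $B$ are invertible, and $\boldsymbol{p}^{(k)}\to B^{-1}\boldsymbol{p}$ from every starting value.

\subsection{Convergence analysis}
We need one definition and two lemmas.

\begin{definition}
For a vector $u$ with positive entries, put
\[
\|e\|_u=\max_i\frac{|e_i|}{u_i},\qquad R_i(u)=\sum_{j\ne i}|A_{ij}|\frac{u_j}{u_i}.
\]
The comparison matrix $\langle A\rangle$ has diagonal entries $|d_i|$ and off-diagonal entries $-|A_{ij}|$. It is an M-matrix if it has an entrywise nonnegative inverse. Finally, $J=\operatorname{diag}(1,-1,1,\ldots)$.
\end{definition}

\begin{lem}\label{lem:v}
Let $v_i=h_{i-1}h_i$ for $2\le i\le n-1$, and let $v_1=h_1^2/2$ and $v_n=h_{n-1}^2/2$. Then
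\[
g_i:=b_iv_i-a_iv_{i-1}-c_iv_{i+1}>0,\qquad i=1,\ldots,n.
\]
\end{lem}
\begin{proof}
For $i\in\{1,n\}$ we have $g_i=v_i$. For the other $i$, multiply \eqref{eq:b} by $h_{i-1}h_i$:
\begin{equation}\label{eq:key}
b_iv_i=a_i\,h_{i-1}(h_{i-2}+h_{i-1})+c_i\,h_i(h_i+h_{i+1})>a_iv_{i-1}+c_iv_{i+1}.
\end{equation}
This is the assertion.
\end{proof}

The equality in \eqref{eq:key} is a case of Marsden's identity \cite{deBoor}: it is the B-spline expansion of $3(t-t_i)^2$, evaluated at $t_i$. The next lemma is the classical estimate for diagonally dominant systems.

\begin{lem}\label{lem:contr}
Let $M$ be of type \emph{(a)} or \emph{(b)} with all $\tau_i>0$. If a positive vector $u$ satisfies
\[
q:=\max_i\big(|1-\tau_id_i|+\tau_iR_i(u)\big)<1,
\]
then $\|(I-M^{-1}A)e\|_u\le q\|e\|_u$ for all $e\in\mathbb{C}^n$. In particular, \eqref{eq:it} is convergent.
\end{lem}
\begin{proof}
Let $\|e\|_u=1$ and $e'=(I-M^{-1}A)e$. Row $i$ of $Me'=(M-A)e$ reads
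\[
e_i'=(1-\tau_id_i)e_i-\tau_i\sum_{j\ne i}A_{ij}\tilde e_j,
\]
where $\tilde e_j=e'_j$ if $M$ is of type (b) and $j<i$, and $\tilde e_j=e_j$ otherwise. If $|e'_j|\le qu_j$ for all $j<i$, then every $|\tilde e_j|\le u_j$, and so $|e'_i|\le qu_i$. Induction on $i$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:dom}
For any $t_1<\cdots<t_n$, the matrix $A=QB$ has the following properties.
\begin{enumerate}
\item[\emph{(i)}] $0\le R_i(v)<d_i\le1$ for all $i$.
\item[\emph{(ii)}] $\langle A\rangle=JAJ$, and $\langle A\rangle$ is an M-matrix.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is clear for $i\in\{1,n\}$. For the other $i$, \eqref{eq:A} gives $d_i\le b_i\le1$, and Lemma \ref{lem:v} gives
\[
v_i\big(d_i-R_i(v)\big)
=(b_i-c_ia_{i+1})v_i-a_iv_{i-1}-c_i(1-b_{i+1})v_{i+1}-c_ic_{i+1}v_{i+2}
=g_i+c_ig_{i+1}>0.
\]
For (ii), the signs in \eqref{eq:A} and $d_i>0$ give $\langle A\rangle=JAJ$. By (i), $T=I-\langle A\rangle$ is nonnegative and $Tv<v$ entrywise. Hence $T$ has operator norm less than $1$ for $\|\cdot\|_v$, and $\langle A\rangle^{-1}=\sum_{k\ge0}T^k\ge0$.
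\end{proof}

\begin{theorem}\label{thm:main}
For any $t_1<\cdots<t_n$, the preconditioned PIA, Jacobi--PIA and GS--PIA are convergent, as are the preconditioned WPIA and SOR--PIA with $0<\omega\le1$. Each of them contracts the error in $\|\cdot\|_v$ by a factor of at most
\[
q=1-\min_i\tau_i\big(d_i-R_i(v)\big)<1.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:dom}(i), $0<\tau_id_i\le1$ in every case. Thus $|1-\tau_id_i|+\tau_iR_i(v)=1-\tau_i(d_i-R_i(v))<1$, and Lemma \ref{lem:contr} applies.
\end{proof}

\begin{remark}\label{rem:sign}
Theorem 1(iii) of \cite{LQZ} asserts that $Q$ is invertible and that the $(i,j)$ entry of $Q^{-1}$ has sign $(-1)^{i+j}$. Invertibility is clear. However, $Q^{-1}=\sum_{k=0}^{n-1}(-S)^k$ is nonnegative and its $(2,3)$ entry is $c_2>0$, so the assertion about signs fails.
\end{remark}

\subsection{Relaxation factors}
The proof of the main convergence theorem is complete. This subsection treats the particular factors $\omega>1$ proposed in \cite{LQZ}, for which we use two more lemmas.

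\begin{lem}\label{lem:pf}
Let $T$ be a nonnegative square matrix. Then $\rho(T)$ is an eigenvalue of $T$, and for each $s>\rho(T)$ there is a positive vector $u$ with $Tu\le su$.
\end{lem}
\begin{proof}
The first statement is the Perron--Frobenius theorem \cite[Theorem 2.20]{Varga2000}. For the second, take $u=\sum_{k\ge0}(T/s)^k(1,\ldots,1)^T$.
\end{proof}

The next lemma combines weighted Gerschgorin discs \cite{Varga1965} with H\"older's inequality, used as in the standard proof of Kingman's log-convexity theorem \cite{Kingman}.

\begin{lem}\label{lem:disc}
Let $\alpha<\beta$, and let $u,w$ be positive vectors with $R_i(u)\le d_i-\alpha$ and $R_i(w)\le\beta-d_i$ for all $i$. Then the spectrum of $A$ lies in the closed disc with diameter $[\alpha,\beta]$.
\end{lem}
\begin{proof}
Let $Ae=\lambda e$ with $e\ne0$, and put $x=\operatorname{Re}\lambda$. For any positive vector $z$, an index $i$ maximizing $|e_i|/z_i$ satisfies $|\lambda-d_i|\le R_i(z)$. The choices $z=u$ and $z=w$ show that $x=(1-\theta)\alpha+\theta\beta$ with $0\le\theta\le1$.

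Now take $z_j=u_j^{1-\theta}w_j^{\theta}$. By H\"older's inequality, $R_i(z)\le R_i(u)^{1-\theta}R_i(w)^\theta$, where $0^0=1$. For the maximizing index $i$, the weighted arithmetic--geometric mean inequality then gives
\[
|\lambda-d_i|^2\le(1-\theta)(d_i-\alpha)^2+\theta(\beta-d_i)^2=(x-d_i)^2+(x-\alpha)(\beta-x).
\]
Hence $(\operatorname{Im}\lambda)^2\le(x-\alpha)(\beta-x)$, which describes the disc.
\end{proof}

\begin{theorem}\label{thm:w}
For any $t_1<\cdots<t_n$, the preconditioned WPIA is convergent for all $0<\omega<2$. Let $r=\rho(I-A)$. The minimum of $\rho(I-\omega A)$ over $\omega\in\mathbb{C}$ equals $r/(2-r)$, and it is attained at
\[
\omega_*=\frac{2}{\min_i|\lambda_i(A)|+\max_i|\lambda_i(A)|}=\frac{2}{2-r}.
\]
\end{theorem}
\begin{proof}
Put $m=1-r$, which is positive by Theorem \ref{thm:main}. We first show that $m$ and $1$ are eigenvalues of $A$, and that the spectrum lies in the disc with diameter $[m,1]$.

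The first row of $A$ shows that $1$ is an eigenvalue. The nonnegative matrix $T=I-\langle A\rangle=J(I-A)J$ has spectral radius $r$. By Lemma \ref{lem:pf}, $m$ is an eigenvalue of $A$, and for each $s>r$ there is a positive $u$ with $R_i(u)\le d_i-(1-s)$ for all $i$.

Define a positive nonincreasing vector $w$ by $w_n=w_{n-1}=1$ and $w_{j-1}=\big(1+\frac{c_j}{2a_j}\big)w_j$ for $2\le j\le n-1$. For these $j$, \eqref{eq:ac} gives $\sqrt{a_jc_j}\le h_{j-1}h_j/(h_{j-1}+h_j)^2\le\frac14$, so $a_j+c_j\ge2\sqrt{a_jc_j}\ge8a_jc_j$. Therefore
\[
\big(a_j+\tfrac12\big)w_{j-1}-(a_j+2c_j)w_j=\frac{2a_j+c_j-6a_jc_j}{4a_j}\,w_j\ge0.
\]
The left side is also nonnegative for $j=n$, since $a_n=c_n=0$. For $2\le i\le n-1$, we use \eqref{eq:A}, $1-b_{i+1}=a_{i+1}+c_{i+1}$ and the monotonicity of $w$ to obtain
\[
w_iR_i(w)\le\big(a_i+\tfrac12c_i\big)w_i+c_i(a_{i+1}+2c_{i+1})w_{i+1}
\le(a_i+c_i+c_ia_{i+1})w_i=(1-d_i)w_i.
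\]
For $i\in\{1,n\}$ we have $R_i(w)=0=1-d_i$. Lemma \ref{lem:disc} with $\alpha=1-s$ and $\beta=1$ now gives the required disc as $s\downarrow r$. In particular, $\min_i|\lambda_i(A)|=m$ and $\max_i|\lambda_i(A)|=1$.

For real $\omega$, the map $\lambda\mapsto1-\omega\lambda$ sends this disc to a disc with a real diameter whose endpoints $1-\omega m$ and $1-\omega$ are eigenvalues of $I-\omega A$. Thus
\[
\rho(I-\omega A)=\max\{|1-\omega m|,\,|1-\omega|\}.
\]
This is less than $1$ for $0<\omega<2$, and it equals $(1-m)/(1+m)=r/(2-r)$ at $\omega_*$. For every complex $\omega$,
\[
1-m=|(1-\omega m)-m(1-\omega)|\le(1+m)\,\rho(I-\omega A),
\]
so no smaller value is possible.
\end{proof}

Let $\rho_J=\rho(I-D_A^{-1}A)$, which is less than $1$ by Theorem \ref{thm:main}. Theorem 6 of \cite{LQZ} asserts that the preconditioned SOR--PIA converges, and is fastest, with Young's factor
\[
\omega_Y=\frac{2}{1+\sqrt{1-\rho_J^2}}.
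\]
Young's theory \cite{Varga2000} concerns consistently ordered matrices, and the second superdiagonal of $A$ destroys this property for $n\ge5$. What does hold is the classical range for H-matrices \cite{Varga1976}.

\begin{theorem}\label{thm:sor}
For any $t_1<\cdots<t_n$, the preconditioned SOR--PIA is convergent for $0<\omega<2/(1+\rho_J)$. This range contains $\omega_Y$ if $\rho_J<1/\sqrt2$.
\end{theorem}
\begin{proof}
Choose $s\in(\rho_J,1)$ with $\omega<2/(1+s)$. Lemma \ref{lem:pf}, applied to $I-D_A^{-1}\langle A\rangle=J(I-D_A^{-1}A)J\ge0$, gives a positive $u$ with $R_i(u)\le sd_i$ for all $i$. Then Lemma \ref{lem:contr} applies with $q\le|1-\omega|+\omega s<1$. Finally, $\sqrt{1-\rho_J^2}>\rho_J$ when $\rho_J<1/\sqrt2$.
\end{proof}

\section{Numerical results}\label{sec4}
Theorem \ref{thm:w} determines the optimal spectral radius of the preconditioned WPIA from the spectral radius $r$ of the preconditioned PIA. Table \ref{tab1} compares this prediction with the values reported in \cite[Table 1]{LQZ}. They agree to within $10^{-4}$.

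\begin{table}[ht]
\centering
\caption{Spectral radii reported in \cite{LQZ}, and the value predicted by Theorem \ref{thm:w}.}\label{tab1}
\begin{tabular}{lcccccc}
\toprule
Example in \cite{LQZ} &1&2&3&4&5&6\\
\midrule
Preconditioned PIA, $r$ &0.6439&0.6791&0.9541&0.6070&0.6079&0.6588\\
Preconditioned WPIA &0.4748&0.5141&0.9122&0.4357&0.4367&0.4912\\
$r/(2-r)$ &0.47482&0.51412&0.91223&0.43575&0.43668&0.49120\\
\bottomrule
\end{tabular}
\end{table}

The following exact computation shows that convergence with $\omega_Y$ does require some restriction.

\begin{example}[Two close parameters]\label{eg:sor}
Let $n=7$ and $(h_1,\ldots,h_6)=(1,\varepsilon,1,1,1,1)$. For all sufficiently small $\varepsilon>0$, the iteration matrix of the preconditioned SOR--PIA with $\omega=\omega_Y$ has spectral radius greater than $1$. For suitable data, the iteration started at $\boldsymbol{p}^{(0)}=\boldsymbol{p}$ diverges.
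\end{example}
\begin{proof}
As $\varepsilon\to0$, \eqref{eq:ac} gives $(a_2,\ldots,a_6)\to(0,\frac12,\frac14,\frac16,\frac16)$ and $(c_2,\ldots,c_6)\to(\frac12,0,\frac16,\frac16,\frac14)$. By \eqref{eq:A} and $b_i=1-a_i-c_i$,
\[
A\to A_0=\frac1{36}\begin{bmatrix}
36&0&0&0&0&0&0\\
0&9&9&0&0&0&0\\
0&18&18&0&0&0&0\\
0&0&9&20&2&-1&0\\
0&0&0&6&23&5/2&-3/2\\
0&0&0&0&6&21&0\\
0&0&0&0&0&0&36
\end{bmatrix}.
\]
This matrix has a positive diagonal and is singular, so its Jacobi matrix has the eigenvalue $1$. Since $\rho_J<1$ for $\varepsilon>0$, continuity of the spectral radius gives $\rho_J\to1$ and $\omega_Y\to2$.

The SOR iteration matrix therefore tends to that of $A_0$ with $\omega=2$, whose eigenvalues are the roots of $\det\big((\lambda+1)D_{A_0}-2\lambda L_{A_0}-2U_{A_0}\big)$. The matrix in this determinant is block triangular with respect to the index sets $\{1,7\}$, $\{2,3\}$, $\{4,5,6\}$. Up to a constant, the last block contributes the factor
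\[
\varphi(\lambda)=\begin{vmatrix}20(\lambda+1)&4&-2\\12\lambda&23(\lambda+1)&5\\0&12\lambda&21(\lambda+1)\end{vmatrix}
=9660(\lambda+1)^3-2208\lambda(\lambda+1)-288\lambda^2.
\]
Since $\varphi(-1)<0<\varphi(0)$, one root lies in $(-1,0)$. The three roots have product $-1$, so another has modulus greater than $1$. By continuity, the iteration matrix has an eigenvalue of modulus greater than $1$ for all small $\varepsilon>0$.

A corresponding eigenvector has $e_1=e_n=0$, because the iteration multiplies these two components by $1-\omega_Y\in(-1,0]$. The range of $B-I$ consists of all vectors with $e_1=e_n=0$: its first and last rows vanish, and the other rows are independent since $c_2,\ldots,c_{n-1}>0$. Hence both the real and the imaginary part of the eigenvector can occur as a coordinate of the initial error $\boldsymbol{p}-B^{-1}\boldsymbol{p}=(B-I)B^{-1}\boldsymbol{p}$. For at least one of them the errors are unbounded.
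\end{proof}

\section{Conclusions}\label{sec5}
For cubic B-spline interpolation at the knots, the convergence of the preconditioned PIA, Jacobi--PIA and GS--PIA follows from inequality \eqref{eq:key}, one row operation and the triangle inequality. The same steps give a contraction factor that is explicit in the knot spacings. With further weight vectors, the spectrum of $QB$ is confined to a disc, which justifies the weight proposed in \cite{LQZ} for the preconditioned WPIA. The preconditioned SOR--PIA converges for $0<\omega<2/(1+\rho_J)$, but it may diverge with Young's factor.

\end{document}
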